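# A Sharp Regularity Threshold for Polynomial Termination of a Scaled Generalized Newton Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Newton method of Zhang and Wei solves $Ax-|x|=b$ in finitely many iterations when $[A-I,A+I]$ is regular. We determine how much regularity makes this number polynomial in the dimension $n$. Suppose that $[A-tI,A+tI]$ is regular for all $t<K$, where $K\ge2$. After a diagonal scaling that depends only on $A$, the method with its usual parameters terminates within $O(2^{20n/K}n^{3/2}\log 2n)$ iterations. Conversely, we construct matrices for which, under every fixed diagonal scaling, every Newton method that keeps its residuals and its smoothing error within a constant multiple of the initial residual needs $\Omega(2^{n/(12K)}/K)$ iterations in the worst case. The threshold for the scaled method is therefore $K=\Theta(n/\log n)$.

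**Keywords** Absolute value equation · Interval matrix · Regularity radius · Generalized Newton method · Diagonal scaling · Lower bound

## 1 Introduction

We consider the number of Newton iterations needed to solve the absolute value equation (AVE)

$$F(x):=Ax-|x|-b=0,\tag{1}$$

where $A\in R^{n\times n}$ and $b\in R^n$. If the interval matrix $[A-I,A+I]$ is regular, then (1) is equivalent to a linear complementarity problem (LCP) with a P-matrix and has a unique solution $x^*$ [1, 2]. Under this assumption, Zhang and Wei [1] combine the semismooth step of [3] with the smoothing step of [4] and prove finite termination. They give no bound on the number of iterations.

The natural measure of their assumption is the regularity radius [5]

$$r(A)=\sup\{t\ge0:\ [A-tI,A+tI]\text{ is regular}\}.$$

Examples in [1] show that $r(A)>1$ is weaker than either of the contraction conditions $\varrho(|A^{-1}|)<1$ and $\|A^{-1}\|<1$. In the other direction, a theorem of Rump [6] shows that $r(A)>(3+2\sqrt2)n$ forces $\varrho(|A^{-1}|)<1$; see [7] for recent work on this bound. We ask what happens between radius 2 and radius of order $n$, where no contraction need be available.

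Known bounds on finite termination, such as [8, 9], assume a contraction. For P-matrix LCPs, the bounds for smoothing methods [10] and interior point methods [11, 12] involve a condition measure of the matrix. Reference [11] optimizes this measure over diagonal scalings, and [12] uses Rump's theorem to scale each Newton matrix separately. To our knowledge, these measures have not been estimated in terms of $n$ and $r(A)$. As for lower bounds, [13] shows that a damped semismooth Newton method may need $n$ iterations. Exponential bounds are known for pivoting methods [9, 14] and for interior point methods confined to a neighborhood of the central path [15].

We show that the governing quantity is $n/r(A)$. In Sect. 2, we prove that if $r(A)\ge K\ge2$, then a single diagonal scaling bounds the inverses of all matrices in $[A-I,A+I]$ by $2^{O(n/K)}$, up to a constant factor. This gives an iteration bound independent of $b$ and of the starting point. It also gives a polynomial-time algorithm when $K=\Omega(n/\log n)$. In Sect. 3, we prove a lower bound with an exponent of the same order. It holds under every fixed diagonal scaling, for all stepsize and smoothing rules that keep the residuals and the smoothing error under control.

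The scaling theorem uses an inequality of Anari and Oveis Gharan [16]. Counting iterations by the magnitudes of the solution components is in the spirit of Vavasis and Ye [17]. Iterated folding is a standard source of exponentially many linear pieces; see [18]. A chain of folds alone is triangular, so scaling removes its effect. The new part of our construction is a feedback loop that prevents this.

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, the spectral radius is $\varrho$, and $e_p$ is the $p$th unit vector. The set of diagonal matrices with entries in $[-1,1]$ is $\mathcal D$. A *scaling* is a positive diagonal matrix $\Delta$, and $A_\Delta=\Delta A\Delta^{-1}$. Replacing $A,b,x$ by $A_\Delta,\Delta b,\Delta x$ gives an equivalent AVE with residual $\Delta F(x)$ and the same regularity radius. Throughout, $K\ge2$ and $q=(K+1)/(K-1)$. Since $K\ln q$ decreases to 2 as $K$ grows,

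$$q\le3,\qquad e^2\le q^K\le9.\tag{2}$$

## 2 Generalized Newton Method with Diagonal Scaling

For $r(A)>1$, let
$$\Lambda(A)=\max_{D\in\mathcal D}\|(A-D)^{-1}\|$$
be the condition number studied in [19]. For every $x$ there is $D\in\mathcal D$ with $|x|-|x^*|=D(x-x^*)$. Hence

$$F(x)=(A-D)(x-x^*),\qquad \|x-x^*\|\le\Lambda(A)\|F(x)\|.\tag{3}$$

We write $B=A^{-1}$, and $B_{S,T}$ for its submatrix with rows $S$ and columns $T$. The empty determinant is 1.

**Lemma 2.1** *If $r(A)\ge K$, then $|\det B_{S,S}|\le K^{-|S|}$ for every $S$, and $\det(I-DB)\ge(1-1/K)^n$ for every $D\in\mathcal D$.*

*Proof* The polynomial
$$h(d)=\det(I-\mathrm{diag}(d)B)=\sum_S(-1)^{|S|}\det B_{S,S}\prod_{i\in S}d_i$$
has no zero in $(-K,K)^n$, and $h(0)=1$. Thus $h\ge0$ on $[-K,K]^n$. For a uniformly random sign vector $\xi$,
$$K^{|S|}|\det B_{S,S}|=\Big|\mathbb E\Big[h(K\xi)\prod_{i\in S}\xi_i\Big]\Big|\le\mathbb E\,h(K\xi)=1.$$
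Given $d\in[-1,1]^n$, let $\zeta_i$ independently equal $Kd_i$ with probability $1/K$, and 0 otherwise. Since $h$ is affine in each variable, $h(d)=\mathbb E\,h(\zeta)\ge(1-1/K)^nh(0)$. □

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. For vectors, write $w^\lambda=\prod_iw_i^{\lambda_i}$, with $0^0=1$. We use the following result [16, Theorem 1.1]. Let $P,P'$ be stable polynomials in $N$ variables, affine in each variable, with nonnegative coefficients $P_S,P'_S$. Then, for every $\theta\in[0,1]^N$,

$$\sum_SP_SP'_S\ \ge\ \theta^\theta(1-\theta)^{1-\theta}\,\inf_{w>0}\frac{P(w)}{w^\theta}\,\inf_{w>0}\frac{P'(w)}{w^\theta}.\tag{4}$$

**Lemma 2.2** *If $r(A)\ge K$, then*
$$\mu:=\inf_\Delta\det(I+B_\Delta^TB_\Delta)\le(1+1/K)^{2n}.$$

*Proof* By the Cauchy–Binet formula,
$$P(\xi,\zeta):=\det\big(\mathrm{diag}(\zeta)+B^T\mathrm{diag}(\xi)B\big)=\sum_{|S|=|T|}(\det B_{S,T})^2\prod_{i\in S}\xi_i\prod_{j\notin T}\zeta_j.$$
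This polynomial is stable, because it is the determinant of a linear combination of positive semidefinite matrices [16, Fact 2.1].

The function $g(u,v)=\ln P(e^u,e^v)$ is finite, convex and nondecreasing in each variable. For $\Delta^2=\mathrm{diag}(e^u)$,
$$g(u,u)=\ln\det(I+B_\Delta^TB_\Delta)+\sum_iu_i\ \ge\ \ln\mu+\sum_iu_i.\tag{5}$$
By the Hahn–Banach theorem, the right-hand side extends from the subspace $u=v$ to an affine minorant $\ln\mu+\lambda^Tu+(1-\lambda)^Tv$ of $g$. Monotonicity of $g$ forces $\lambda\in[0,1]^n$. Thus
$$P(\xi,\zeta)\ge\mu\,\xi^\lambda\zeta^{1-\lambda}\qquad\text{for all }\xi,\zeta>0.$$

Apply (4) to $P(K\xi,\zeta)$ and $P'=\prod_i(\xi_i+\zeta_i)$, with $\theta=(\lambda,1-\lambda)$. Put $H=\lambda^\lambda(1-\lambda)^{1-\lambda}$. The prefactor in (4) is $H^2$, and the first infimum is at least $\mu K^{\sum\lambda_i}$. The weighted arithmetic–geometric mean inequality gives
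$$P'(\xi,\zeta)\ge H^{-1}\xi^\lambda\zeta^{1-\lambda}.\tag{6}$$
Together with Lemma 2.1, these estimates yield
$$\mu HK^{\sum\lambda_i}\le\sum_SK^{|S|}(\det B_{S,S})^2\le(1+1/K)^n.$$
Finally, (6) at $\xi_i=1/K$, $\zeta_i=1$ shows that $HK^{\sum\lambda_i}\ge(1+1/K)^{-n}$. □

We call $\Delta$ *balanced* if $\det(I+B_\Delta^TB_\Delta)\le2\mu$. Such a scaling exists because $\mu\ge1$, and its definition involves only $A$.

**Proposition 2.1** *If $r(A)\ge K$ and $\Delta$ is balanced, then $\Lambda(A_\Delta)\le8q^{3n}$.*

*Proof* We may assume $\Delta=I$, so that $V:=\det(I+B^TB)\le2(1+1/K)^{2n}$. Let $D\in\mathcal D$ and $C=DB$. Then
$$(A-D)^{-1}=B(I+C)(I-C^2)^{-1},\qquad I-C^2=\begin{pmatrix}I&C\end{pmatrix}\begin{pmatrix}I\\-C\end{pmatrix}.$$
Both rectangular factors have the singular values $(1+\sigma_j(C)^2)^{1/2}$, and $\sigma_j(C)\le\sigma_j(B)$. The product of the $n-1$ largest singular values is submultiplicative. Therefore
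$$\|(I-C^2)^{-1}\|\,|\det(I-C^2)|=\prod_{j<n}\sigma_j(I-C^2)\le V.$$
Lemma 2.1, applied to $D$ and $-D$, gives $\det(I-C^2)\ge(1-1/K)^{2n}$. Also,
$$\|B(I+C)\|\le2(1+\|B\|^2)\le2V.$$
Hence $\|(A-D)^{-1}\|\le2V^2(1-1/K)^{-2n}\le8q^{3n}$, where we used $(1+1/K)^2\le q$. □

The exponent has the right order, as the following matrix from [6] shows.

**Example 2.1** Let $n=2m$ and $A_{ij}=K\,\mathrm{sign}(i-j)$. Put $w_i=\sum_{j\le i}x_j-\sum_{j>i}x_j$. Then $w_0=-w_n$, $x_i=(w_i-w_{i-1})/2$, and for $D=\mathrm{diag}(d)$,
$$2((A-D)x)_i=(K-d_i)w_i+(K+d_i)w_{i-1}.\tag{7}$$
If $\|D\|<K$ and $(A-D)x=0$, then $w_n$ is a positive multiple of $w_0$, so $x=0$. Thus $r(A)\ge K$.

Take $d_1=d_{m+1}=0$, $d_i=1$ for $2\le i\le m$, and $d_i=-1$ otherwise. Solving $(A-D)x=e_1$ by (7) gives $w_1=1/K$ and $|x_{m+1}|=q^{m-1}/K$. This is the modulus of the $(m+1,1)$ entry of $(A-D)^{-1}$. Since $A^T=-A$, it is also the modulus of the $(1,m+1)$ entry of $(A+D)^{-1}$. Scaling preserves the product of these two entries, so
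$$\Lambda(A_\Delta)\ge q^{n/2-1}/K\qquad\text{for every }\Delta.$$

Equation (7) also shows that $\sqrt{-1}\,K\tan(\pi/2n)$ is an eigenvalue of $A$. For $K<n/2$ its modulus is below 1. Both contraction conditions of Sect. 1 then fail under every scaling.

We now recall the method of [1]. Let $\rho$ be a probability density with $\kappa=\int|s|\rho(s)\,ds<\infty$, and put
$$Q(t,\epsilon)=\int|t-\epsilon s|\rho(s)\,ds,\qquad f(x,\epsilon)=Ax-(Q(x_i,\epsilon))_{i=1}^n-b.$$
Then $\|f(x,\epsilon)-F(x)\|\le\sqrt n\kappa\epsilon$ and $f_x(x,\epsilon)=A-\mathrm{diag}(Q_t(x_i,\epsilon))$, where
$$Q_t(t,\epsilon)=\int_{-\infty}^{t/\epsilon}\rho(s)\,ds-\int_{t/\epsilon}^{\infty}\rho(s)\,ds\in[-1,1].\tag{8}$$
Let $D_x$ denote any matrix in $\mathcal D$ with $D_xx=|x|$.

**Algorithm 2.1** (Zhang and Wei [1]) Fix $\alpha,\gamma,\eta\in(0,1)$ and $\sigma\in(0,(1-\alpha)/2)$. Given $x^0\ne x^*$, put $\beta_0=\|F(x^0)\|$ and $\epsilon_0=\alpha\beta_0/(2\sqrt n\kappa)$. Iteration $k$ consists of three steps.

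Step 1. Compute $\hat x=(A-D_{x^k})^{-1}b$. If $\|F(\hat x)\|\le\eta\beta_k$, put $x^{k+1}=\hat x$ and skip Step 2.

Step 2. Compute $d=-f_x(x^k,\epsilon_k)^{-1}F(x^k)$. Put $x^{k+1}=x^k+td$, with the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfying
$$\tfrac12\|f(x^k+td,\epsilon_k)\|^2\le\tfrac12\|f(x^k,\epsilon_k)\|^2-\sigma t\|F(x^k)\|^2.\tag{9}$$

Step 3. Stop if $F(x^{k+1})=0$. If
$$\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\epsilon_k)\|\},\tag{10}$$
put $\beta_{k+1}=\|F(x^{k+1})\|$ and $\epsilon_{k+1}=\min\{\alpha\beta_{k+1}/(2\sqrt n\kappa),\ \epsilon_k/2\}$. Otherwise keep both values.

A *phase* is a maximal run of iterations with a common value $\beta_k=\beta$. We always have $\|f(\cdot,\epsilon_k)-F\|\le\alpha\beta_k/2$, so each phase multiplies $\beta$ by at most $\max\{\eta,1/2\}$. A phase starts with residual $\beta$, and only its last iteration can accept Step 1. By (9) and (10), its iterates satisfy
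$$\eta\beta<\|F(x^k)\|\le2\beta,\qquad\|F(x^k)-f(x^k,\epsilon_k)\|\le\alpha\|F(x^k)\|.\tag{11}$$

For the rest of this section, we assume that $\rho$ is bounded and $\eta\le1/2$, as in all the experiments of [1]. Then each phase at least halves $\beta$, and by induction $\epsilon_k=\alpha\beta_k/(2\sqrt n\kappa)$ for all $k$. Constants may depend on $\rho,\alpha,\gamma,\eta,\sigma$ only. Let $L\ge\max\{1,\Lambda(A)\}$.

**Lemma 2.3** *Each phase has $O(\sqrt nL^2)$ iterations.*

*Proof* Write $F=F(x^k)$ and $f=f(x^k,\epsilon_k)$. By (8), $Q_t(\cdot,\epsilon)$ has Lipschitz constant $2\|\rho\|_\infty/\epsilon$. Since $\|d\|\le L\|F\|$ and $\|F\|\le2\beta$,
$$f(x^k+td,\epsilon_k)=f-tF-w,\qquad\|w\|\le Mt^2\|F\|,$$
where $M=4\|\rho\|_\infty\kappa\sqrt nL^2/\alpha$. By (11), $f^TF\ge(1-\alpha)\|F\|^2$ and $\|f\|\le2\|F\|$. Thus the change in $\frac12\|f\|^2$ is at most
$$\big(-(1-\alpha)t+2Mt^2+t^2+M^2t^4\big)\|F\|^2.$$
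It follows that (9) holds whenever
$$0<t\le(1-\alpha-\sigma)/(2M+2).\tag{12}$$
Every smoothing step therefore lowers $\frac12\|f\|^2$ by $\Omega(\beta^2/(\sqrt nL^2))$. At the start of the phase, this quantity is at most $2\beta^2$. □

**Lemma 2.4** *There are $O(n\log(2nL))$ phases.*

*Proof* Consider a phase that starts at $x$, with $\|F(x)\|=\beta$. Let
$$U(\beta)=\{i:0<|x_i^*|\le L\beta\},\qquad \omega=\max_{i\in U(\beta)}|x_i^*|,$$
with $\omega=0$ if $U(\beta)$ is empty. By (3), $x_i$ and $x_i^*$ have the same sign whenever $|x_i^*|>L\beta$. Hence $g=|x^*|-D_xx^*$ satisfies $\|g\|\le2\sqrt n\,\omega$.

The trial point of Step 1 satisfies $(A-D_x)(\hat x-x^*)=-g$ and $F(\hat x)=D_x\hat x-|\hat x|$. Consequently,
$$\|F(\hat x)\|\le\|g\|+2\|\hat x-x^*\|\le6\sqrt nL\omega.$$
If $\omega=0$, the algorithm stops. Otherwise the next value of $\beta$ is at most $6\sqrt nL\omega/\eta$, whether $\hat x$ is accepted or rejected. After $O(\log(2nL))$ further phases we have $L\beta<\omega$, so $U(\beta)$ has lost an element. This can happen at most $n$ times. □

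**Theorem 2.1** *Suppose that $r(A)\ge K\ge2$, $\rho$ is bounded and $\eta\le1/2$. Let $\Delta$ be balanced. For every right-hand side and starting point, Algorithm 2.1 with the matrix $A_\Delta$ finds the exact solution within*
$$O\big(2^{20n/K}\,n^{3/2}\log 2n\big)$$
*iterations.*

*Proof* Lemmas 2.3 and 2.4 give $O(n^{3/2}L^2\log(2nL))$ iterations. By Proposition 2.1 and (2), we may take $L=8\cdot9^{3n/K}$. The assertion follows because $9^6<2^{20}$. □

**Corollary 2.1** *Given rational $A,b$ and an integer $K\ge2$ with $r(A)\ge K$, the AVE (1) can be solved exactly in deterministic time $2^{O(n/K)}$ times a polynomial in the input length. For any fixed $c>0$, this is polynomial time when $K\ge cn/\log 2n$.*

*Proof* We first compute a balanced scaling. For $\Delta=\mathrm{diag}(e^u)$, the function $\phi(u)=\ln\det(I+B_\Delta^TB_\Delta)$ is convex by (5). Take $u$ with $\phi(u)\le\min\{\phi(0),\ln\mu+0.1\}$. The entries of $B_\Delta$ have modulus at most $e^{\phi(0)/2}$. Hence there is a polynomially bounded $G$ such that $B_{ij}\ne0$ implies $u_i-u_j<G$. Enlarge $G$ so that $n^2\|B\|e^{-G}\le0.1$.

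Sort the components of $u$, and shorten to $G$ every gap between neighbors that exceeds $G$. An entry of $B_\Delta$ that changes keeps its sign and has modulus at most $\|B\|e^{-G}$ before and after. Since $\ln(1+s^2)$ is 1-Lipschitz, $\phi$ changes by at most $0.1$. Adding a constant to all $u_i$ does not change $\phi$. Thus $\phi$ comes within $0.2$ of $\ln\mu$ on the cube $\|u\|_\infty\le nG$, and the ellipsoid method [20] finds a rational balanced scaling in polynomial time.

Apply this scaling and put $L=\lceil8q^{3n}\rceil$. By appending a block $2I$, we may assume that the dimension is a square. Use the uniform density on $[-1/2,1/2]$ and rational parameters. Start with $x=0$ and a rational $\beta>\|b\|$.

While $\|F(x)\|>\beta/2$, take smoothing steps with $\epsilon=\alpha\beta/(2\sqrt n\kappa)$ and the largest stepsize allowed by (12). The estimates of Lemma 2.3 apply to these steps. Since $f$ is $(\|A\|+1)$-Lipschitz, rounding each iterate to polynomially many binary places preserves half of the guaranteed decrease. After $O(\sqrt nL^2)$ steps we may therefore halve $\beta$ and repeat.

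The nonzero components of $x^*$ are rationals of polynomial length. By (3), after polynomially many halvings $x$ has their signs. Then $x^*=(A-D_x)^{-1}b$. □

## 3 Lower Bound

We show that the order $n/K$ of the exponent in Theorem 2.1 cannot be lowered by changing the scaling, the line search or the smoothing function.

**Definition 3.1** Let $R\ge1$. A sequence $x^0,x^1,\dots$ is *$R$-controlled* if, for each step $k$, there is $D_k\in\mathcal D$ such that all components of
$$F(x^k),\qquad |x^k|-D_kx^k,\qquad F(x^k)+(A-D_k)(x^{k+1}-x^k)\tag{13}$$
have modulus at most $R\|F(x^0)\|$.

These vectors are the residual, the smoothing error and the residual of the Newton model.

**Remark 3.1** Algorithm 2.1 is 2-controlled for all admissible parameters and densities, with or without Step 1. The first vector in (13) is bounded by (11). The other two vanish for a semismooth step. For a smoothing step, the third is $(1-t)F(x^k)$, while (8) and Markov's inequality bound the components of the second by $2\kappa\epsilon_k\le\beta_0$.

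The damped semismooth Newton method discussed at the end of [1, Sect. 3] is 1-controlled for any stepsizes in $[0,2]$ that keep $\|F(x^k)\|\le\|F(x^0)\|$.

**Lemma 3.1** *Let $x,x'$ be consecutive points of an $R$-controlled sequence that ends at $x^*$, with $\|F(x^0)\|=1$. If $x_ix_i'<0$, then $\min\{|x_i|,|x_i'|\}\le3R$.*

*Proof* Let $D=\mathrm{diag}(d)$ belong to this step. The identity
$$|x'|-Dx'=(|x|-Dx)+\big(F(x)+(A-D)(x'-x)\big)-F(x')$$
gives $|x_i'|-d_ix_i'\le3R$. We also have $|x_i|-d_ix_i\le R$. One of $d_ix_i$ and $d_ix_i'$ is nonpositive. □

The following matrix describes two chains of folds placed opposite each other on a loop with negative feedback.

**Example 3.1** Put
$$m=2\lceil K/2\rceil,\qquad\tau=q^m,\qquad a=\frac{\tau-1}{\tau+1}.$$
Since $K\le m\le2K$, (2) gives $7\le\tau\le81$ and $3/4\le a<1$.

Let $\ell\ge1$ and $n=6\ell m$. Partition the indices into ordered lists, called *strings*. For each $\nu\in\{1,2\}$ there is one long string $S_{\nu,0}$ of length $2\ell m$, and there are $\ell$ short strings $S_{\nu,1},\dots,S_{\nu,\ell}$ of length $m$. Let $J_\nu$ be the union of these short strings.

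For $y,z\in R^n$, let $Y_{\nu,j}$ be the first component of $y$ on $S_{\nu,j}$, and $Z_{\nu,j}$ the last component of $z$ on it. Define linear forms in $z$ by
$$u_{1,0}=-Z_{2,0},\qquad u_{2,0}=Z_{1,0},\qquad u_{\nu,j}=2Z_{\nu,j}-u_{\nu,j-1}\quad(1\le j\le\ell).$$
Let $W$ be the matrix for which $y=Wz$ is the system
$$\begin{aligned}y_{i'}&=z_i&&\text{if $i'$ directly follows $i$ in a string},\\ Y_{\nu,j}&=u_{\nu,j-1}-Z_{\nu,j}&&(1\le j\le\ell),\\ Y_{\nu,0}&=u_{\nu,0}+\tfrac12u_{\nu,\ell}.\end{aligned}\tag{14}$$
Finally, put
$$A=K(I+W)^{-1}(I-W).$$

Observe that (14) implies
$$Y_{\nu,j}+Z_{\nu,j}=u_{\nu,j-1},\qquad Z_{\nu,j}-Y_{\nu,j}=u_{\nu,j}\qquad(1\le j\le\ell).\tag{15}$$
The definition of $A$ says that $y=(KI-A)x$ and $z=(KI+A)x$ satisfy $y=Wz$ for every $x$.

**Lemma 3.2** *The matrix $A$ is well defined, and $r(A)\ge K$.*

*Proof* Suppose that $y=Wz$ and $z_i=t_iy_i$, where the product $T_{\nu,j}$ of the $t_i$ over each string $S_{\nu,j}$ is positive. Then $Z_{\nu,j}=T_{\nu,j}Y_{\nu,j}$. By (14) and (15),
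$$u_{\nu,j}=\frac{T_{\nu,j}-1}{T_{\nu,j}+1}\,u_{\nu,j-1},\qquad Y_{\nu,0}=g_\nu u_{\nu,0}\quad\text{with }\tfrac12<g_\nu<\tfrac32.\tag{16}$$
Going around the loop gives $u_{1,0}=-T_{2,0}\,g_2\,T_{1,0}\,g_1\,u_{1,0}$. Hence $u_{1,0}=0$, and then $y=z=0$.

All strings have even length, so we may take $t_i=-1$ for all $i$. This proves that $I+W$ is nonsingular. If $(A-\mathrm{diag}(d))x=0$ with all $|d_i|<K$, take $y=(KI-A)x$, $z=(KI+A)x$ and $t_i=(K+d_i)/(K-d_i)$. We obtain $2Kx=y+z=0$. □

The next lemma says that a unit change in any one equation can produce an exponentially large change at the entrance of one of the two chains. This is why no scaling helps.

**Lemma 3.3** *For every index $p$ there are $\nu\in\{1,2\}$ and signs $\bar d_i\in\{-1,1\}$, $i\notin J_\nu$, with the following property. Suppose that $D\in\mathcal D$ has these entries outside $J_\nu$ and that $(A-D)x=e_p$. Then, for $z=(KI+A)x$,*
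$$|u_{\nu,0}|\ge\tau^\ell/7.$$

*Proof* Suppose that $p$ lies in $J_1$, in the first half of $S_{1,0}$, or in the second half of $S_{2,0}$. Take $\nu=2$, with $\bar d_i=1$ on $J_1\cup S_{1,0}$ and $\bar d_i=-1$ on $S_{2,0}$. The remaining indices $p$ are treated by exchanging the labels 1 and 2, which affects only the sign of $\omega$ below.

Let $y=(KI-A)x$ and $t_i=(K+d_i)/(K-d_i)$. Then $y=Wz$ and
$$z_i=t_iy_i\quad(i\ne p),\qquad z_p=t_py_p+(1+t_p).$$
The products of the $t_i$ over the two long strings are $\tau^{2\ell}$ and $\tau^{-2\ell}$, so they cancel. Going around the loop as in (16), we find
$$u_{2,0}=-g_1g_2u_{2,0}+\omega,$$
where $\omega$ is the contribution of the term $1+t_p$ on its way to $Z_{1,0}$. There are three cases.

- If $p$ is in the first half of $S_{1,0}$, at least $\ell m$ factors $q$ follow it. Hence $|\omega|\ge\tau^\ell$.
- If $p$ is in the second half of $S_{2,0}$, then $|\omega|\ge\tau^{-\ell}g_1\tau^{2\ell}\ge\tau^\ell/2$.
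- If $p\in S_{1,j}$ with $j\ge1$, then $Z_{1,j}=\tau Y_{1,j}+c$ with $c\ge1$. By (15), $u_{1,j}=au_{1,j-1}+2c/(1+\tau)$. Since $a\tau\ge1$, we get $|\omega|\ge a^{\ell-1}\tau^{2\ell}/(1+\tau)\ge\tau^\ell/2$.

The assertion follows from $1<1+g_1g_2<13/4$. □

**Theorem 3.1** *For all $n\ge1$ and $K\ge2$ there is $A\in R^{n\times n}$ with $r(A)\ge K$ and the following property. For every scaling $\Delta$, the AVE with matrix $A_\Delta$ has a right-hand side and a starting point from which, for every $R\ge1$, every $R$-controlled sequence needs at least*
$$\frac{2^{\,n/(12K)-15}}{KR}$$
*steps to reach the solution.*

*Proof* Let $\ell=\lfloor n/(6m)\rfloor\ge n/(12K)-1$. If $\ell=0$, the bound is below 1 and $A=KI$ will do. Otherwise take Example 3.1 and append a block $KI$ to reach order $n$. We set $b$ and $x^0$ to zero on this block. The bounds in Definition 3.1 are componentwise, so we may ignore the block from now on.

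Multiplying $\Delta$ by a scalar, we may assume that its smallest diagonal entry is $\Delta_{pp}=1$. We shall choose $b$ and $x^0$ for the unscaled AVE with $F(x^0)=e_p$. The scaled initial residual is then also $e_p$. Scaling multiplies each vector in (13) by $\Delta\ge I$, so an $R$-controlled sequence for the scaled AVE yields one for the unscaled AVE. It suffices to treat the latter.

Take $\nu$ and $\bar d$ from Lemma 3.3, and omit the subscript $\nu$ from $Y_{\nu,j}$, $Z_{\nu,j}$ and $S_{\nu,j}$.

*(i) Choice of the data.* For any $b$, associate with $x$ the vectors
$$y=Kx-(Ax-b),\qquad z=Kx+(Ax-b),$$
and put $v_j(x)=Y_j+Z_j$ for $1\le j\le\ell$. The vector $y-Wz=(I+W)b$ does not depend on $x$. The function $\psi(t)=\max\{qt,t/q\}$ satisfies $\psi(Kt-|t|)=Kt+|t|$. Hence
$$y_i=Kx_i-|x_i|-F_i(x),\qquad z_i=\psi\big(y_i+F_i(x)\big)+F_i(x).\tag{17}$$
The $m$-fold iterate of $\psi$ is $\Psi(t)=\max\{\tau t,t/\tau\}$, and
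$$\Psi(t)-t=a\,|t+\Psi(t)|.\tag{18}$$

Define
$$H_1=\tau^\ell/7,\quad H_{j+1}=aH_j/2,\qquad s_1^*=0,\quad s_{j+1}^*=2|s_j^*|-1.$$
Then $H_\ell\ge(a\tau/2)^{\ell-1}\ge2^{\ell-1}$.

We prescribe $x^*$ and put $b=Ax^*-|x^*|$. Outside $J_\nu$, let $x_i^*=(\Lambda(A)+1)\bar d_i$. On each short string $S_j$, choose $x^*$ so that $y_{i'}=z_i$ for consecutive indices and $v_j(x^*)=H_js_j^*$. This is possible by (17) with $F=0$, since $t\mapsto Kt-|t|$ and $t\mapsto t+\Psi(t)$ are bijections of the real line.

Let $x^0$ solve $F(x^0)=e_p$. By (3), $x^0$ has the signs $\bar d_i$ outside $J_\nu$. Thus $(A-D)(x^0-x^*)=e_p$ for a matrix $D$ as in Lemma 3.3. That lemma and (15), applied to $x^0-x^*$, give
$$|v_1(x^0)|\ge H_1,\qquad v_1(x^*)=0.\tag{19}$$

*(ii) Points with small residual.* Since $y-Wz$ is constant, (14) and (15) show that the differences $y_{i'}-z_i$ and $v_{j+1}-(Z_j-Y_j)$ do not depend on $x$. Evaluating them at $x^*$ and using (18), we obtain, for every $x$,
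$$y_{i'}=z_i\ \text{ along }S_1,\dots,S_\ell,\qquad v_{j+1}=Z_j-Y_j-H_{j+1}\quad(1\le j<\ell).\tag{20}$$

Suppose that $\|F(x)\|_\infty\le R$. By (17), $|z_i-\psi(y_i)|\le4R$. Accumulating these errors along a short string gives
$$|Z_j-\Psi(Y_j)|\le4Rm\tau\le E:=648KR.\tag{21}$$
By (18), $Z_j-Y_j$ is then within $2E$ of $a|v_j|$.

Let $s_j(x)$ be the point of $[-1,1]$ nearest to $v_j(x)/H_j$, and put $\delta=2E/H_\ell$. Projection onto $[-1,1]$ is nonexpansive and commutes with $t\mapsto2|t|-1$. Therefore (20) yields
$$\big|s_{j+1}(x)-(2|s_j(x)|-1)\big|\le\delta\qquad(1\le j<\ell).\tag{22}$$

*(iii) Progress in one step.* Let $x,x'$ be consecutive points of an $R$-controlled sequence from $x^0$ to $x^*$. We claim that
$$s_j(x)s_j(x')<0\quad\Longrightarrow\quad\min\{|s_j(x)|,|s_j(x')|\}\le\delta.\tag{23}$$
Let $i$ be the first index of $S_j$, and put $\chi(t)=Kt-|t|+\Psi(Kt-|t|)$. This function preserves signs, and $|\chi(t)|\le82(K+1)|t|\le123K|t|$. By (17) and (21),
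$$|v_j(x)-\chi(x_i)|\le E+82R,$$
and likewise for $x'$.

Suppose that $v_j(x)v_j(x')<0$. If $x_ix_i'\ge0$, one of these two values has modulus at most $E+82R$. If $x_ix_i'<0$, Lemma 3.1 shows that one of them has modulus at most $E+82R+369KR$. Both bounds are at most $2E$, which proves (23).

For $j<\ell$, (23) and (22) give
$$|s_j(x)-s_j(x')|\le\big||s_j(x)|-|s_j(x')|\big|+2\delta\le\tfrac12|s_{j+1}(x)-s_{j+1}(x')|+3\delta.$$
Since $|s_\ell(x)-s_\ell(x')|\le2$ and $\delta\le2592KR\,2^{-\ell}$, we conclude that
$$|s_1(x)-s_1(x')|\le2^{2-\ell}+6\delta\le2^{14-\ell}KR.$$
By (19), $|s_1(x^0)|=1$ and $s_1(x^*)=0$. The sequence therefore has at least $2^{\ell-14}/(KR)$ steps. □

**Corollary 3.1** *Fix a bounded density and parameters with $\eta\le1/2$. Let $N(n,K)$ be the supremum over $A\in R^{n\times n}$ with $r(A)\ge K$, of the infimum over scalings, of the largest number of iterations of Algorithm 2.1 over all $b$ and $x^0$. There is a constant $C$ such that, for $2\le K\le n$,*
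$$\frac{2^{\,n/(12K)-16}}{K}\ \le\ N(n,K)\ \le\ C\,2^{20n/K}\,n^{3/2}\log2n.$$
*In particular, $N(n,K(n))$ is polynomially bounded if and only if $K(n)=\Omega(n/\log n)$.*

*Proof* Combine Theorem 2.1, Remark 3.1 and Theorem 3.1 with $R=2$. □

**Remark 3.2** Theorem 3.1 concerns a class of methods, not the complexity of the AVE itself. It does not cover methods that rescale during the iteration, or undamped steps whose residuals may grow without restriction.

## 4 Conclusions

For matrices with regularity radius at least $K\ge2$, the worst-case number of iterations of the optimally scaled Zhang–Wei method is $2^{\Theta(n/K)}$, up to polynomial factors. Its finite termination can thus be improved to polynomial termination when $K$ is of order at least $n/\log n$, and for no smaller order. No stepsize or smoothing rule that is $R$-controlled with polynomially bounded $R$ lowers this threshold. The constants $1/12$ and $20$ in the exponents have not been optimized, and the exact constant remains open.
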